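# Minimax M-smoothing with Gaussian long-memory errors and bursts of outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A trend of Hölder smoothness $\beta\ge1$ is to be estimated at a point from $n$ observations. The errors are Gaussian with memory parameter $d\in(0,\frac12)$ and a known, regular spectral density, as in fractional ARIMA models. Up to $k$ stretches of $\ell$ consecutive observations may have been replaced by arbitrary values. For $k\ell=o(n)$ we determine the order of the shortest equal-tailed confidence interval of fixed length. For $k\ell^{1+(1-2d)/(2\beta)}=o(n)$ we determine its exact constant, which is approached by kernel M-estimators whose score acts on blocks of observations. The outliers enter the constant through the least gross-error sensitivity of such scores. This sensitivity is the reciprocal of a transport cost and is of order $\ell^{1/2+d}$, whereas scores of single observations have sensitivity of order at least $\ell$.

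## 1 Introduction

Let the uncontaminated observations be

$$y_i=g(t_i)+Z_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$

where $g$ is smooth and $Z$ is a centred stationary Gaussian process whose autocovariances decay like $|j|^{2d-1}$. We ask how accurately $g(t)$ can be recovered when several stretches of the series have been overwritten.

The question comes from Beran, Ghosh and Sibbertsen (2000). They wanted a trend estimate for hourly wind speeds that would not be distorted by storms, and studied the solutions $\theta$ of

$$\sum_i K\Big(\frac{t_i-t}{b}\Big)\psi(y_i-\theta)=0. \tag{2}$$

For Gaussian errors, they found one limit law for all admissible scores $\psi$ of Hermite rank one. First-order efficiency is therefore no guide to the choice of $\psi$. Since their model contains no outliers, it also leaves open how much protection against storms is possible.

We put the storms into the model. Let $D(x,x')$ be the least number of intervals of $\ell$ consecutive integers that cover $\{i:x_i\ne x_i'\}$. The statistician sees some $y^*$ with $D(y,y^*)\le k$. The positions and values of the outliers may depend on $g$ and on the whole series.

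Put $N=nb$ and $u_i=(t_i-t)/b$. For a score $\psi:\mathbb R^R\to\mathbb R$, write $x_{[i]}=(x_i,\dots,x_{i+R-1})$. We use the one-step M-smoother

$$\hat g(t)=\tilde p(t)+\frac1{S(\psi)N}\sum_iK(u_i)\,\psi\big((y^*-\tilde p)_{[i]}\big). \tag{3}$$

Here $\tilde p$ is a robust pilot polynomial, evaluated at the design points, $\psi$ is centred so that $E\psi(Z_{[1]})=0$, and $S(\psi)$ is its slope. Under the assumptions of Section 2, and in the range of $k,\ell$ given in the abstract, these smoothers come arbitrarily close to the minimax constant among all estimators. The score should minimize the sensitivity to a burst, and all remaining trade-offs are made through the kernel. The main step is a duality theorem: the least sensitivity of a score matches the cheapest way of disguising a local change in the trend.

Beran (1991) proved the first-order equivalence of M-estimators of a constant location, and Koul and Surgailis (1997) gave higher-order expansions. Trend estimation under long memory without outliers goes back to Hall and Hart (1990). For independent data, our criterion is that of Huber (1968); see also Fraiman, Yohai and Zamar (2001). Zhao and Wan (2023) obtained nearly optimal rates for Lipschitz regression with independent errors and arbitrary outliers. Qiao and Valiant (2018) showed, for discrete distributions and independent batches, that corrupting whole batches does less harm than corrupting as many single observations. Influence functionals for time series are due to Künsch (1984) and Martin and Yohai (1986). We know of no published minimax result, even for the rate, that combines long memory with bursts of outliers.

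Several ideas in the proofs are borrowed. The convex duality between kernels and hardest alternatives follows Donoho (1994). The combination of a transport bound with concentration is in the spirit of Marton (1996). The variance inequality in Lemma 4 is the spectral gap of a Gaussian Gibbs sampler (cf. Amit 1996), and the discretization of the pilot is Le Cam's device. The evaluation of the constant in a special case uses the Ising law of the signs of a Gaussian free field (Lupu and Werner 2016).

## 2 Asymptotic results

Write $\gamma(j)=\operatorname{cov}(Z_0,Z_j)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ij\lambda}f(\lambda)\,d\lambda$ and $\sigma^2=\gamma(0)$, and let $\Delta$ be the difference operator.

Assumptions:

- $f(\lambda)=|\lambda|^{-2d}f_*(\lambda)$, where $0<d<\frac12$ and $f_*$ is continuous and positive on $[-\pi,\pi]$. We put $c_f=f_*(0)$.
- $|\Delta^a\gamma(j)|\le C(1+|j|)^{2d-1-a}$ for $a=0,1,2$.
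- $g\in\Sigma(\beta,L)$ with $\beta\ge1$ and $L>0$. This means that $|g^{(r)}(u)-g^{(r)}(u')|\le L|u-u'|^{\beta-r}$ on $\mathbb R$, where $r=\lceil\beta\rceil-1$.
- $k=k_n\ge1$ and $\ell=\ell_n\ge1$ are integers with $k\ell=o(n)$.
- $t\in(0,1)$ and $\alpha\in(0,\frac12)$ are fixed, and $z=\Phi^{-1}(1-\alpha)$.

The first two conditions hold for fractional Gaussian noise and for all stationary invertible fractional ARIMA processes with $0<d<\frac12$. Estimators may depend on $f,\beta,L,k,\ell$.

An estimator $\hat g$ *has half-length* $a$ if, for every $g\in\Sigma(\beta,L)$ and both signs,

$$\Pr\big\{\pm(\hat g(y^*)-g(t))>a\ \text{ for some }y^*\text{ with }D(y,y^*)\le k\big\}\le\alpha .$$

Let $a_n$ be the infimum of the half-lengths of all Borel estimators.

Let $\mathcal K$ consist of the $K\in C_c^\infty(\mathbb R)$ with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le r$. Let $\Psi_R$ consist of the Borel functions on $\mathbb R^R$ with $|\psi(x)-\psi(x')|\le D(x,x')$. With $\mathbf 1=(1,\dots,1)$, define

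$$\begin{aligned}
I_\beta(K)&=\sup_{h\in\Sigma(\beta,1)}\Big|\int Kh-h(0)\Big|, &
V_d(K)&=\frac{c_f}{2\pi}\int|\hat K(\xi)|^2|\xi|^{-2d}d\xi,\\
S(\psi)&=\frac{d}{d\theta}E\psi(Z_{[1]}+\theta\mathbf 1)\Big|_{\theta=0}, &
\kappa_\ell&=\sup_{R\ge1}\ \sup_{\psi\in\Psi_R}\frac{S(\psi)}{R+\ell-1}.
\end{aligned}$$

One burst affects at most $R+\ell-1$ terms of (3). We therefore call $(R+\ell-1)/S(\psi)$ the gross-error sensitivity of $\psi$. Its infimum is $1/\kappa_\ell$.

The pilot is defined as follows. Divide the integers into *cells* of $\ell$ consecutive points. Fix $R_0\ge1$, with $\operatorname{supp}K\subset(-R_0,R_0)$ when (3) is used, and divide $[-R_0,R_0]$ into $2r+1$ equal closed *sections*. For a polynomial $p$ and a section, take the median of the cell averages of $y_i^*-p(t_i)$, over the cells whose $u_i$ all lie in that section. Then $\tilde p$ minimizes the largest modulus of these medians over the grid of polynomials $p(t+bu)=b^\beta\sum_{j=0}^rn_ju^j$, $n_j\in\mathbb Z$. Ties are broken by a fixed enumeration.

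**Theorem 1** *Under the assumptions listed, the following hold.*

1. *Minimax rate:*
$$a_n\asymp n^{-\frac{\beta(1-2d)}{2\beta+1-2d}}+\Big(\frac{k\ell^{1/2+d}}n\Big)^{\frac\beta{\beta+1}}+\Big(\frac{k\ell}n\Big)^\beta. \tag{4}$$
*The pilot $\tilde p(t)$, with a suitable bandwidth, attains this rate.*

2. *Exact constant: If*
$$k\,\ell^{\,1+(1-2d)/(2\beta)}=o(n), \tag{5}$$
*then $a_n/A_n\to1$, where*
$$A_n=\inf_{K\in\mathcal K,\ b>0}\Big\{Lb^\beta I_\beta(K)+z(nb)^{d-1/2}V_d(K)^{1/2}+\frac{k\|K\|_\infty}{\kappa_\ell\,nb}\Big\}. \tag{6}$$

3. *Optimal M-smoothers: Under (5), for every $\eta>0$ there are smoothers (3), with scores of length $R=O(\ell)$, that have half-length $(1+\eta)A_n$ for all large $n$.*

Condition (5) says exactly that the last term of (4) is negligible against the second. For bounded $\ell$ it reduces to $k=o(n)$.

To describe $\kappa_\ell$, let $q_j$ be the Fourier coefficients of $1/f$, let $Q=(q_{i-j})$, and let $Q_R$ be its $R\times R$ section. This is the precision matrix of $R$ consecutive errors given all the others. For a positive definite $R\times R$ matrix $P$ and $X\sim N(0,P^{-1})$, put

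$$\omega(P)=\sup_{\psi\in\Psi_R}\frac d{d\theta}E\psi(X+\theta\mathbf 1)\Big|_{\theta=0},\qquad \omega_m=\omega(Q_{m\ell}).$$

Thus $\omega_m$ is a transport cost in Kantorovich's dual form. It counts the bursts needed, per unit of shift, to move $m$ cells of the error process while the rest stays fixed.

**Theorem 2** *Under the two assumptions on $f$ and $\gamma$, the following hold.*

1. *Duality: $\kappa_\ell=\inf_m\omega_m/(m\ell)$. Moreover, for each $\eta\in(0,1)$ there is an $M_0$ such that, for every $\ell$, some $m,M\le M_0$ and $\psi\in\Psi_{M\ell}$ satisfy*
$$(1-\eta)\frac{\omega_m}{m\ell}\le\frac{S(\psi)}{(M+1)\ell}\le\kappa_\ell\le\frac{\omega_m}{m\ell}. \tag{7}$$

2. *Order: $1/\kappa_\ell\asymp\ell^{1/2+d}$, and $\psi(x)=\frac12\operatorname{sign}(x_1+\dots+x_\ell)$ has sensitivity of this order.*

3. *The median score for isolated outliers: If $q_j\le0$ for all $j\ne0$, then $1/\kappa_1=\sigma\sqrt{2\pi}$, the sensitivity of $\frac12\operatorname{sign}(x)$. If the best linear unbiased estimator of a constant mean from some finite set of observations has a negative weight, then $1/\kappa_1<\sigma\sqrt{2\pi}$.*

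The first case of part 3 includes fractional ARIMA$(0,d,0)$, as one sees by expanding $(1-\cos\lambda)^d$ in powers of $\cos\lambda$. The second occurs whenever successive increments are positively correlated. Indeed, the middle weight for three consecutive observations has the sign of $\gamma(0)+\gamma(2)-2\gamma(1)$.

A score of one observation has sensitivity at least $\ell\sigma\sqrt{2\pi}$, and the resulting loss is real. In (2), let $K\ge0$ be continuous and compactly supported with $K(0)>0$, and let $\psi\not\equiv0$ be bounded, odd and nondecreasing. Take $g=0$ and $N^{1/2+d}\ll k\ell\ll N$, and make the $k\ell$ observations nearest to $t$ very large. For small $c>0$, the sum in (2) at $\theta=ck\ell/N$ has a positive mean of order $k\ell$ and, by (10) below, standard deviation $O(N^{1/2+d})$. So the estimate exceeds $ck\ell/N$ with probability tending to one. The corresponding term in (6) is smaller by a factor of order $\ell^{1/2-d}$.

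**Corollary 1** *Under the assumptions of Theorem 1, put $N_0=n^{2\beta/(2\beta+1-2d)}$ and $k_0=(N_0/\ell)^{1/2+d}$.*

1. *If $k/k_0\to0$, then $a_n$ is asymptotically equal to the minimax half-length without outliers. If $k/k_0\to\infty$, it is of larger order.*
2. *If $\beta=1$, $k/k_0\to\infty$ and (5) holds, then $a_n\sim\{Lk/(\kappa_\ell n)\}^{1/2}$.*

We do not determine the constant when (5) fails, and we have no closed form for $\kappa_\ell$ in general. Non-Gaussian errors and adaptation to unknown parameters are not treated.

## 3 Appendix

Constants $C$ may depend on $f,\beta,L,\alpha$ and on the fixed kernels and functions in use, but never on $n,k,\ell$. Subscripts indicate further dependence. We put $\nu=\ell^{d-1/2}$, extend vectors by zero to $\mathbb Z$, and write $\|w\|_P^2=\langle w,Pw\rangle$. The covariance matrix of $Z$ is $\Gamma$, and $\Pi$ denotes averaging over cells.

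### Gaussian preliminaries

**Lemma 1** *Let $w$ and $w_j$ be finitely supported.*

(a) *If $w$ is supported in an interval of $R$ points, then $\|w\|_Q\le CR^{1/2-d}\|\Delta w\|_1$ and $\|w\|_2\le CR^d\|w\|_Q$.*

(b) *If the $w_j$ have disjoint supports, then $\|\sum w_j\|_Q^2\le C\sum\|w_j\|_Q^2$.*

(c) *$\|w-\Pi w\|_2\le C\ell^d\|w\|_Q$.*

(d) *With $\chi_j(i)=(1-|i/\ell-j|)_+$, we have $\sum_j\|\chi_jw\|_Q^2\le C(\|w\|_Q^2+\ell^{-2d}\|w\|_2^2)$.*

**Proof:** On $[-\pi,\pi]$ we have $\sum_{h\ge1}h^{-1-2d}|e^{ih\lambda}-1|^2\asymp|\lambda|^{2d}\asymp1/f(\lambda)$. Parseval's identity gives

$$\|w\|_Q^2\asymp\sum_{h\ge1}h^{-1-2d}\sum_i(w_{i+h}-w_i)^2. \tag{8}$$

In (a), the inner sum is at most $C\min(h,R)\|\Delta w\|_1^2$, and it equals $2\|w\|_2^2$ for $h\ge R$. In (b), at most two of the $w_j$ contribute to any one difference. For (c), use $\|w-\Pi w\|_2^2\le\ell^{-1}\sum_{h<\ell}\sum_i(w_{i+h}-w_i)^2$. For (d), use

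$$\sum_j\{(\chi_jw)_{i+h}-(\chi_jw)_i\}^2\le2(w_{i+h}-w_i)^2+Cw_i^2\min(1,h^2/\ell^2).\qquad\square$$

The Cauchy–Schwarz inequality in the frequency domain gives $|\langle a,w\rangle|\le\operatorname{sd}\langle a,Z\rangle\,\|w\|_Q$. Hence $\langle w,\Gamma_B^{-1}w\rangle\le\|w\|_Q^2$ if $w$ is supported in a finite set $B$. By (a), if $a$ is supported in an interval $B$ of $R$ points and $v$ is any sequence, then

$$|\langle a,v\rangle|\le C\operatorname{sd}\langle a,Z\rangle\,R^{1/2-d}\max_B(|v|+R|\Delta v|). \tag{9}$$

Taking $a=1_B$ and $v\equiv1$, and using the bound on $\gamma$ for the other direction, we see that a cell average of $Z$ has standard deviation of order $\nu$.

Consider two intervals of $R$ points at lag $h\ge4R$, carrying vectors $a$ and $a'$. Apply (9) to $v=\Gamma a'$, and bound $v$ and $\Delta v$ by a second use of (9). The assumption on $\Delta^a\gamma$ shows that the canonical correlations between the two intervals are at most $C(h/R)^{2d-1}$. On the $j$th Wiener chaos they act through their $j$th tensor power (Gebelein's inequality). So, for square integrable $F,F'$ of Hermite rank at least $j\in\{1,2\}$,

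$$|\operatorname{cov}(F(Z_{[i]}),F'(Z_{[i+h]}))|\le C(1+|h|/R)^{j(2d-1)}\operatorname{sd}(F)\operatorname{sd}(F'). \tag{10}$$

For $K\in C_c^\infty$ and $N\to\infty$, the sums $N^{-1}\sum K(u_i)e^{-\mathrm iu_i\xi}$ converge to $\hat K(\xi)$. By summation by parts they are $O((1+|\xi|)^{-2})$ on $|\xi|\le\pi N$. Dominated convergence gives

$$\operatorname{var}\Big(\frac1N\sum K(u_i)Z_i\Big)\sim N^{2d-1}V_d(K),\qquad \|(K(u_i))_i\|_Q^2\sim N^{1-2d}\|K\|_{\mathcal H}^2, \tag{11}$$

where $\|K\|_{\mathcal H}^2=(2\pi c_f)^{-1}\int|\hat K|^2|\xi|^{2d}d\xi$.

**Lemma 2** *Let $B=\{1,\dots,R\}$ and $r_i=\min(i,R+1-i)$. Then $Z_B=X+H$, where $X\sim N(0,Q_R^{-1})$ is independent of $(H,Z_{B^c})$, and*

$$\operatorname{sd}(H_i)\le Cr_i^{d-1/2},\qquad \operatorname{sd}(H_{i+1}-H_i)\le Cr_i^{d-3/2}\quad(i<R).$$

**Proof:** Let $\xi$ be obtained from $Z$ by the filter with transfer function $1/f$. Then $\operatorname{cov}(\xi_i,Z_j)=1_{\{i=j\}}$ and $\operatorname{cov}(\xi_i,\xi_j)=q_{i-j}$. The projection of $Z_B$ on the span of $\xi_B$ is $X=Q_R^{-1}\xi_B$. It has the stated law and independence property.

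For $a$ supported in $B$, the projection property gives

$$\operatorname{sd}\langle a,H\rangle\le\operatorname{sd}\big(\langle a,Z\rangle-\langle1_B\Gamma a,\xi\rangle\big).$$

Let $a$ be the $i$th unit vector. Split $1_{B^c}\Gamma a$ into pieces $w_e$ supported where $2^er_i\le|j-i|<2^{e+1}r_i$, $e\ge0$. Lemma 1(a), applied on each side of $B$, gives $\|w_e\|_Q\le C(2^er_i)^{d-1/2}$. Thus $\sum_e\langle w_e,\xi\rangle$ converges in $L^2$. Its sum equals $\langle a,Z\rangle-\langle1_B\Gamma a,\xi\rangle$, because both have the same covariance with every $Z_j$. This proves the first bound. If $a$ is the difference of two adjacent unit vectors, the same argument applies with $\|w_e\|_Q\le C(2^er_i)^{d-3/2}$. $\square$

Let $X\sim N(0,P^{-1})$, $\psi\in\Psi_R$ and $F(w)=E\psi(X+w)$. Given the coordinates outside an interval $B$, the vector $X_B$ is Gaussian with precision $P_{BB}$. The score classes are stable under translation, change of sign and freezing of coordinates. Therefore

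$$|F(w+\theta1_B)-F(w)|\le|\theta|\,\omega(P_{BB}). \tag{12}$$

If $v$ is supported in one cell, the total variation distance between Gaussian translates gives

$$|F(w+v)-F(w)|\le\min(1,\|v\|_P). \tag{13}$$

### Proof of Theorem 2

*The easy inequality and part 2.* By (12), $\omega_{jm}\le j\omega_m$. By (13) and Lemma 1(a), $\omega_1\le C/\nu$.

Let $\psi\in\Psi_R$. Sum it over all windows of length $R$ in $\{1,\dots,jm\ell\}$ and divide by $R+\ell-1$. The result belongs to $\Psi_{jm\ell}$. Conditioning on $H$ in Lemma 2 gives

$$(jm\ell-R+1)\frac{S(\psi)}{R+\ell-1}\le\omega_{jm}\le j\omega_m.$$

Letting $j\to\infty$ shows that $\kappa_\ell\le\omega_m/(m\ell)$ for every $m$. The score in part 2 has slope of order $1/\nu$, so $\kappa_\ell\asymp1/(\ell\nu)$. This proves part 2. It also shows that $\bar\omega_m=\nu\omega_m/m$ lies in $[1/C,C]$ for all $m$ and $\ell$.

*Part 1.* We take a nearly extremal score for the conditional law of a block and show that it keeps its slope under the unconditional law. Suppose that $m$ divides $M$ and that

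$$\bar\omega_M\ge\bar\omega_m-\epsilon. \tag{14}$$

Put $R=M\ell$, $P=Q_R$ and $X\sim N(0,P^{-1})$. Write $\partial$ for differentiation in the direction $\mathbf 1$. Choose $\psi\in\Psi_R$ such that $F(w)=E\psi(X+w)$ satisfies $\nu\,\partial F(0)/M\ge\bar\omega_m-2\epsilon$.

*Step 1: the slope is stable under translations of bounded $Q$-norm.* Divide $\{1,\dots,R\}$ into blocks $B_j$ of $m$ cells. Let $S_j(x)$ be the slope of $\psi$ in the direction $1_{B_j}$ under the conditional law of $X_{B_j}$ given $X_{B_j^c}=x_{B_j^c}$. Since $|S_j|\le\omega_m$, the function

$$\Lambda(x)=\frac\nu M\sum_j(\omega_m-S_j(x))$$

takes values in $[0,C]$. Moreover $E\Lambda(X)=\bar\omega_m-\nu\,\partial F(0)/M\le2\epsilon$. The likelihood ratio of $X+w$ to $X$ has second moment $e^{\|w\|_Q^2}$, so

$$E\Lambda(X+w)\le C\sqrt\epsilon\,e^{\|w\|_Q^2/2}.$$

Under the law of $X+w$, the conditional law on $B_j$ is that under $X$, translated by $\mu_j=Q_{m\ell}^{-1}(Pw)_{B_j}$. This vector is the $Q$-orthogonal projection of $w$ on the vectors supported in $B_j$. By Lemma 1(b),

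$$\sum_j\|\mu_j\|_Q^2=\Big\langle w,Q\sum_j\mu_j\Big\rangle\le C\|w\|_Q\Big(\sum_j\|\mu_j\|_Q^2\Big)^{1/2}.$$

Hence $\sum_j\|\mu_j\|_Q\le C\sqrt M\|w\|_Q$.

On one block, $\psi$ oscillates by at most $m$. Differentiating the Gaussian density twice shows that translation by $\mu_j$ changes the conditional slope by at most $Cm\|1_{B_j}\|_Q\|\mu_j\|_Q\le C_m\|\mu_j\|_Q/\nu$. Summing over $j$ yields

$$\frac\nu M\partial F(w)\ge\bar\omega_m-C\sqrt\epsilon\,e^{\|w\|_Q^2/2}-C_mM^{-1/2}\|w\|_Q. \tag{15}$$

By (12), we also have $|\nu\,\partial F(w)/M|\le C$ for all $w$.

*Step 2: removal of the conditioning.* Write $Z_{[1]}=X+H$ as in Lemma 2. For small $\vartheta>0$, let $H'$ be $H$ with its first and last $\lceil\vartheta M\rceil$ cells set to zero. Lemmas 1(a) and 2 give

$$E\|H'\|_Q\le CR^{1/2-d}(\vartheta R)^{d-1/2}=C\vartheta^{d-1/2}.$$

On the $j$th cell from either end, $j\ge2$, the restriction of $H$ has expected $Q$-norm at most $Cj^{d-1/2}$. Apply (13) cell by cell, using the bound 1 on the two outermost cells. This gives

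$$E\sup_v|F(H+v)-F(H'+v)|\le C(\vartheta M+1)^{1/2+d}. \tag{16}$$

Let $\theta=R^{d-1/2}$, so that $\|\theta\mathbf 1\|_Q\le C$ and $\theta M/\nu=M^{1/2+d}$. On the event $\|H'\|_Q\le T$, integrate (15) from $H'$ to $H'+\theta\mathbf 1$. Off this event use the uniform bound on $\partial F$. With (16) and Markov's inequality,

$$\begin{aligned}
\frac\nu{M\theta}E\{\psi(Z_{[1]}+\theta\mathbf 1)-\psi(Z_{[1]})\}\ge\bar\omega_m
&-C(\vartheta+1/M)^{1/2+d}-C\vartheta^{d-1/2}/T\\
&-C\sqrt\epsilon\,e^{(T+C)^2/2}-C_m(T+C)M^{-1/2}.
\end{aligned}$$

Given $\eta$, choose first $\vartheta$, then $T$, then $\epsilon$, and then a threshold $M_1(m)\ge2/\eta$. All can be chosen independently of $\ell$ so that the right side is at least $(1-\eta/2)\bar\omega_m$ for $M\ge M_1(m)$. By the mean value theorem, some translate of $\psi$ has $\nu S/M\ge(1-\eta/2)\bar\omega_m$. This translate satisfies (7).

*Step 3: choice of scales.* Put $m_1=1$, and let $m_{j+1}\ge M_1(m_j)$ be a multiple of $m_j$. This sequence does not depend on $\ell$. The numbers $\bar\omega_{m_j}$ are nonincreasing and lie in $[0,C]$. So (14) holds with $(m,M)=(m_j,m_{j+1})$ for some $j\le C/\epsilon+1$. Part 1 follows.

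*Part 3.* Let $\ell=1$ and $q_j\le0$ for $j\ne0$. The Fejér means of $1/f$ at zero are nonnegative, so $\sum_{j\ne0}|q_j|\le q_0$ and $Q_m\mathbf 1\ge0$.

For $\theta>0$, let $X^\pm\sim N(\pm\theta\mathbf 1,Q_m^{-1})$. The vectors of moduli of $X^+$ and $X^-$ have the same law. Given the moduli $\rho_i$, the signs $\varsigma_i$ have probabilities proportional to

$$\exp\Big\{\sum_{i<j}|q_{i-j}|\rho_i\rho_j\varsigma_i\varsigma_j\pm\theta\sum_i(Q_m\mathbf 1)_i\rho_i\varsigma_i\Big\}.$$

A ferromagnetic Ising law is stochastically increasing in its external field (Holley 1974). Hence $X^+$ and $X^-$ can be coupled with equal moduli and ordered signs. In this coupling $\Pr(X_i^+\ne X_i^-)=2\Phi(\theta/\sigma_i)-1$, where $\sigma_i^2=(Q_m^{-1})_{ii}$.

Letting $\theta\to0$ gives $\omega_m\le\sum_i1/(\sigma_i\sqrt{2\pi})$. Now $\sigma_i^2\ge1/q_0$, and $\sigma_i^2=\sigma^2-O(r_i^{2d-1})$ by Lemma 2. Letting $m\to\infty$ gives $\kappa_1\le1/(\sigma\sqrt{2\pi})$. The sign score attains this value.

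Finally, suppose that $v=\Gamma_B^{-1}\mathbf 1$ has a negative entry, with $B\subset\{1,\dots,R\}$. The set

$$G=\{x:\ x_i\le0\text{ for all }i\in B,\ \langle v,x_B\rangle>0\}$$

has positive measure. Put $\psi=1_G+\sum_{i\le R}1_{\{x_i>0\}}$. When a coordinate becomes positive, the sum rises by one and $1_G$ cannot rise. When a coordinate stays on the same side of zero, only $1_G$ can change. Hence $\psi\in\Psi_R$, and

$$S(\psi)=\frac R{\sigma\sqrt{2\pi}}+E[1_G\langle v,Z_B\rangle]>\frac R{\sigma\sqrt{2\pi}}.\qquad\square$$

### Three lemmas for Theorem 1

**Lemma 3** *Let $b\to0$, $N\ge C_0k\ell$ with $C_0=18(2r+1)$, and $N^{d-1/2}+k\ell\nu/N\le Cb^\beta$. Then, uniformly in $g\in\Sigma(\beta,L)$,*

$$\sup_{D(y,y^*)\le k}\ \sup_{|u|\le R_0}|(\tilde p-g)(t+bu)|=O_P(b^\beta).$$

**Proof:** A section contains $J\asymp N/\ell$ cells, with $J\ge16k$, and at most $2k$ of them are contaminated. Let $\hat F(x)$ be the proportion of standardized cell averages of $Z$ that exceed $x$. Its mean is $1-\Phi(x)$. By (10), its variance is at most $CJ^{2d-1}$.

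The contaminated standardized median can exceed $x$ only if $\hat F(x)\ge\frac12-2k/J$. Put $v=J^{d-1/2}+k/J$, and let $T$ be large. If $v\le T^{-1/2}$, Chebyshev's inequality at $x=\sqrt T\,v$ bounds the probability of this event by $C/T$. Otherwise, Markov's inequality at $x=Tv$ bounds it by $\frac83(1-\Phi(\sqrt T))$. By symmetry, the medians of the cell averages of $y^*-g$ are $O_P(\nu v)=O_P(b^\beta)$, uniformly in $y^*$.

Some grid polynomial is within $Cb^\beta$ of $g$ on the window, so the minimized criterion is $O_P(b^\beta)$. A nonzero polynomial of degree at most $r$ has no zero in at least one section. By compactness, its modulus on some section is at least $1/C$ times its supremum on the window. So if $\sup|p-g|>Tb^\beta$ with $T$ large, then on some section $p-g$ has constant sign and modulus at least $(T/C-C)b^\beta$. Since the median is monotone and translation equivariant, the criterion at $p$ is at least $(T/C-C)b^\beta-O_P(b^\beta)$. This proves the lemma. $\square$

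**Lemma 4** *Let $W\subset\{1,\dots,n\}$ be an interval made of $J$ blocks $B_j$ of $m$ cells, and let $v=\sum\theta_j1_{B_j}$. For all $\eta,x>0$, $\psi\in\Psi_n$ and $w\in\mathbb R^n$,*

$$\Pr\Big\{|\psi(Z+w+v)-\psi(Z+w)|>(1+\eta)\omega_m\sum_j|\theta_j|+x\sqrt J\Big\}\le C_{m,\eta}/x^2.$$

**Proof:** On $\mathbb R^W$ put $P=Q_{WW}+\tau\ell^{-2d}\Pi$, with $0<\tau\le1$. Since $P^{-1}\le Q_{WW}^{-1}$, Lemma 2 lets us write $Z=U+Y$ in law. Here $U\sim N(0,P^{-1})$ is supported in $W$ and independent of $Y$. We condition on $Y$.

*The mean.* By (12), the conditional mean of the difference has modulus at most $\omega(P_{B_1B_1})\sum|\theta_j|$. The matrix $P_{B_1B_1}-Q_{m\ell}$ has rank $m$, and by Lemma 1(a) it is at most $C_m\tau Q_{m\ell}$.

Choose coordinates in which $Q_{m\ell}$ is the identity and $P_{B_1B_1}$ is diagonal. At most $m$ diagonal entries differ from 1, each by at most $C_m\tau$. The direction $\mathbf 1$ has length at most $C_m/\nu$. So the derivatives of the two Gaussian densities in this direction differ by at most $C_m\tau/\nu$ in $L^1$, whatever the dimension. Scores on a block can be centred to have modulus at most $m$, and $\omega_m\ge1/(C\nu)$. Thus $\omega(P_{B_1B_1})\le(1+\eta)\omega_m$ for some $\tau=\tau(m,\eta)$.

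*The variance.* Let $W_j=W\cap\operatorname{supp}\chi_j$, and let $\pi_j$ be the $P$-orthogonal projection on the vectors supported in $W_j$. For $a\in\mathbb R^W$ we have $a=\sum_j\chi_ja$. Lemma 1(c),(d) give $\sum_j\|\chi_ja\|_P^2\le C_\tau\|a\|_P^2$. Applying the Cauchy–Schwarz inequality to $\|a\|_P^2=\sum_j\langle\pi_ja,P\chi_ja\rangle$ gives $\sum_j\pi_j\ge C_\tau^{-1}\mathrm{Id}$.

Identify $a$ with the first-chaos variable $\langle a,PU\rangle$. Conditional expectation given the coordinates outside $W_j$ acts on the $e$th chaos as $(\mathrm{Id}-\pi_j)^{\otimes e}$. For $e\ge1$,

$$\mathrm{Id}-(\mathrm{Id}-\pi_j)^{\otimes e}\ge\pi_j\otimes\mathrm{Id}^{\otimes(e-1)}.$$

Summing over $j$ and over the chaoses gives

$$\operatorname{var}\phi(U)\le C_\tau\sum_jE\operatorname{var}\big(\phi(U)\mid U_{W\setminus W_j}\big)$$

for every square integrable $\phi$. For a translate of $\psi$, each conditional variance is at most 1, because $|W_j|<2\ell$. There are at most $mJ+2$ nonempty sets $W_j$. Chebyshev's inequality completes the proof. $\square$

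For $s\in[0,1]$ put

$$A(s)=\inf_{K\in\mathcal K}\big\{LI_\beta(K)+zsV_d(K)^{1/2}+(1-s)\|K\|_\infty\big\}.$$

**Lemma 5** *The function $A$ is continuous and positive. If $0<a<A(s)$, there are $\varrho<1$ and $h_1,h_2\in C_c^\infty$ such that $h=h_1+h_2\in\Sigma(\beta,L)$ and*

$$h(0)>a,\qquad\|h_1\|_1\le\varrho(1-s),\qquad\|h_2\|_{\mathcal H}\le\varrho zs.$$

**Proof:** As an infimum of affine functions, $A$ is concave and upper semicontinuous, hence continuous on $[0,1]$. For $h=h_1+h_2\in\Sigma(\beta,L)$ and $K\in\mathcal K$,

$$h(0)\le LI_\beta(K)+\|K\|_\infty\|h_1\|_1+V_d(K)^{1/2}\|h_2\|_{\mathcal H}. \tag{17}$$

Taking a small bump for $h$, with $h_1=(1-s)h$ and $h_2=sh$, proves positivity.

Since $d<\frac12$, the completion $\mathcal H$ of $C_c^\infty$ is a Hilbert space of tempered distributions, and the dual norm of $K$ is $V_d(K)^{1/2}$. Let $\mathcal S$ be the set of triples $(h_0,h_1,h_2)$ in which:

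- $h_0\in\Sigma(\beta,L)$ has zero Taylor polynomial of degree $r$ at 0;
- $h_1$ is a signed measure of total variation at most $1-s$;
- $\|h_2\|_{\mathcal H}\le zs$.

This set is convex, and compact in the product of the locally uniform, weak-star and weak topologies. We have

$$A(s)=\inf_{K}\max_{\mathcal S}\langle K,h_1+h_2-h_0\rangle.$$

The function is affine in each argument and continuous on $\mathcal S$, so the infimum and maximum can be exchanged (Fan 1953). Thus one triple satisfies $\langle K,h_1+h_2-h_0\rangle\ge A(s)$ for all $K\in\mathcal K$.

Since $\mathcal K$ is an affine space, $h_1+h_2-h_0$ annihilates every test function whose moments of order $0,\dots,r$ vanish. It is therefore a polynomial $p$ of degree at most $r$, with $p(0)\ge A(s)$. So $h=h_0+p=h_1+h_2$ lies in $\Sigma(\beta,L)$ and $h(0)\ge A(s)$.

Fix a probability density $\phi\in C_c^\infty$ with $(h*\phi)(0)>a$. Convolution with $\phi$ preserves all three constraints. Without increasing their norms, approximate $h_1$ in total variation by a compactly supported measure $h_1'$, and $h_2$ in $\mathcal H$ by $h_2'\in C_c^\infty$. The function $(h_1'+h_2'-h)*\phi$ and its first $r+1$ derivatives can be made uniformly as small as we wish. Multiplying $h_1'*\phi$ and $h_2'*\phi$ by a number slightly below 1 gives the required pair. $\square$

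### Proof of Theorem 1

Write $\kappa=\kappa_\ell$. Let $b$ be the unique solution of

$$\delta:=b^\beta=N^{d-1/2}+\frac k{\kappa N},\qquad N=nb, \tag{18}$$

and put $s_n=N^{d-1/2}/\delta$. The class $\mathcal K$ is closed under dilation, so $A_n=\delta A(s_n)$. By Theorem 2, $1/\kappa\asymp\ell\nu$. Hence $\delta$ has the order of the sum of the first two terms in (4).

Under (5), it follows that $\delta/\nu\to0$. Then (18) gives $\ell/N\to0$ and $k\ell/N\to0$.

*Upper bound under (5).* Fix $K\in\mathcal K$ and $\eta\in(0,1)$. Take $\psi$ from (7), centred, with $R=M\ell$. Then $|\psi|\le M_0$ and

$$S:=S(\psi)\ge(1-\eta)\kappa(R+\ell)\ge1/(C\nu).$$

In this part, constants may depend on $\eta$. By Lemma 3, with probability arbitrarily close to one, all the possible pilots lie within $T\delta$ of $g$ on the window, for a fixed $T$. The number of such grid polynomials is bounded uniformly in $n$ and $g$. It therefore suffices to expand (3) for each deterministic such polynomial $p$, and we let constants depend on $T$.

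Put $\rho_i=g(t_i)-p(t_i)$. Since $\beta\ge1$, we have $|\rho_i|\le C\delta$ and $|\Delta\rho_i|\le C\delta/N$ on the window. Let $\|w\|_*^2=\langle w,\Gamma_R^{-1}w\rangle\le\|w\|_Q^2$. By Lemma 1(a),

$$\|\rho_{[i]}\|_*\le C\delta/\nu\to0,\qquad\|\rho_{[i]}-\rho_i\mathbf 1\|_*\le C(\delta/\nu)(\ell/N).$$

The function $\Theta(w)=E\psi(Z_{[1]}+w)$ has bounded first and second derivatives with respect to $\|\cdot\|_*$. The first-chaos component of $\psi(Z_{[i]}+w)$ is $\langle\nabla\Theta(w),Z_{[i]}\rangle$. Put $a=\nabla\Theta(0)$, so that $\langle a,\mathbf 1\rangle=S$. Uniformly in $i$ and $g$, we obtain

$$\psi(Z_{[i]}+\rho_{[i]})=S\rho_i+o(\delta/\nu)+\langle a,Z_{[i]}\rangle+\zeta_i+\zeta_i'.$$

Here the $o$-term is deterministic, $\zeta_i$ is linear in $Z_{[i]}$ with variance $o(1)$, and $\zeta_i'$ is a centred function of $Z_{[i]}$ with bounded variance and Hermite rank at least two.

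Since $N/\ell\to\infty$, inequality (10) gives

$$\operatorname{sd}\Big(\frac1{SN}\sum_iK(u_i)(\zeta_i+\zeta_i')\Big)=o\big(\nu(N/\ell)^{d-1/2}\big)=o(N^{d-1/2}).$$

By (9), the coefficient of $Z_j$ in $S^{-1}\sum_iK(u_i)\langle a,Z_{[i]}\rangle$ differs from $K(u_j)$ by $O(\ell/N)$. The difference vanishes outside an interval of $O(N)$ indices. So its contribution to (3) also has standard deviation $o(N^{d-1/2})$.

The moment conditions on $K$ give

$$\Big|p(t)+\frac1N\sum_iK(u_i)\rho_i-g(t)\Big|\le L\delta I_\beta(K)+o(\delta).$$

Finally, replacing $y$ by $y^*$ changes (3), for this $p$, by at most

$$\frac{k(R+\ell-1)\|K\|_\infty}{SN}\le\frac{(1-s_n)\delta\|K\|_\infty}{1-\eta}.$$

Altogether, uniformly in $g$,

$$\sup_{y^*}\Big|\hat g(t)-g(t)-\frac1N\sum_iK(u_i)Z_i\Big|\le\delta\Big\{LI_\beta(K)+\frac{(1-s_n)\|K\|_\infty}{1-\eta}+o_P(1)\Big\}.$$

By (11), the Gaussian sum has standard deviation $\delta s_nV_d(K)^{1/2}(1+o(1))$. By continuity of $A$ and compactness, a finite list of kernels approximates $A(s)$ to any given accuracy for all $s\in[0,1]$. Choose $K$ from this list according to $s_n$. Since $\min A>0$, part 3 follows, and with it $\limsup a_n/A_n\le1$.

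*Lower bound under (5).* Suppose that, along a subsequence, $s_n\to s$ and some estimators $\hat g$ have half-length $a\delta$, where $0<a<A(s)$. Take $h=h_1+h_2$ and $\varrho$ from Lemma 5. The trends

$$g_\pm=\pm\delta h((\cdot-t)/b)$$

belong to $\Sigma(\beta,L)$. Choose $\eta$ with $\varrho(1+\eta)/(1-\eta)<1$, and take $m\le M_0$ from (7).

Cover the support of $(h_1(u_i))_i$ by $J=O(N/\ell)$ consecutive blocks of $m$ cells. Let $v$ be constant on each block, with value $\theta_j$ equal to $\delta h_1(u_i)$ at the block's first point. Put $w=(g_+(t_i))_i-v$.

By Lemma 1(a),(b), the rounding error $(\delta h_1(u_i))_i-v$ has squared $Q$-norm at most $CJ(\delta/\nu)^2(\ell/N)^2\to0$. If $s=0$, then $h_2=0$. If $s>0$, we apply (11) to $h_2$. In either case $\limsup\|w\|_Q\le\varrho z$. The Neyman–Pearson lemma gives, for $G=\{x:\hat g(x)\le0\}$,

$$\Pr(Z+w\in G)+\Pr(Z-w\notin G)\ge2\Phi(-\varrho z)-o(1). \tag{19}$$

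If $s=1$, then $v=0$. If $s<1$, then (7) and $k=(1-s_n)\kappa N\delta$ give

$$(1+\eta)\omega_m\sum_j|\theta_j|\le\frac{1+\eta}{1-\eta}\kappa N\delta(\|h_1\|_1+o(1))\le\varrho'k$$

for some $\varrho'<1$ and all large $n$. In this case $k\ge C^{-1}(N/\ell)^{1/2+d}$, so that $\sqrt J=o(k)$.

Apply Lemma 4 to $\psi=D(\cdot,G)$. To make this function Borel, we may replace $G$ by a $\sigma$-compact subset that differs from it by a Lebesgue null set; an empty set needs no argument. We obtain

$$\Pr(Z+w\in G)\le\Pr\{D(Z+w+v,G)\le k\}+o(1).$$

Now $Z+w+v$ is the uncontaminated sample under $g_+$. On the event on the right, some admissible $y^*$ has $\hat g(y^*)\le0<g_+(t)-a\delta$. This event therefore has probability at most $\alpha$.

The same argument with $G^c$ and $g_-$ gives $\Pr(Z-w\notin G)\le\alpha+o(1)$. These two bounds contradict (19), since $\Phi(-\varrho z)>\alpha$. By continuity of $A$, we conclude that $\liminf a_n/A_n\ge1$. This proves part 2.

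*Part 1.* For the upper bound, apply Lemma 3 with the larger of $C_0k\ell/n$ and the solution of (18).

For the lower bound, take a bump $h\in\Sigma(\beta,L)$ that is nonzero at no more than $k\ell$ consecutive design points and has $h(t)\ge C^{-1}(k\ell/n)^\beta$. Under either trend $\pm h$, the vector $Z$ is an admissible contaminated sample. A half-length below $h(t)$ would force both $\Pr(\hat g(Z)\le0)\le\alpha$ and $\Pr(\hat g(Z)\ge0)\le\alpha$, which is impossible. Hence $a_n\ge C^{-1}(k\ell/n)^\beta$.

Along any subsequence satisfying (5), part 2 supplies the other two terms of (4). Along any subsequence on which $k\ell^{1+(1-2d)/(2\beta)}/n$ is bounded away from zero, those two terms are $O((k\ell/n)^\beta)$. Every subsequence contains one of these two kinds, so (4) follows. $\square$

### Proof of Corollary 1

If $k/k_0\to0$, then (5) holds and $s_n\to1$. For $s=1$, the lower bound above uses no outliers, so it applies to the uncontaminated problem as well. This proves the first assertion, and the second follows from (4).

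In part 2 we have $s_n\to0$ and $\delta\sim\{k/(\kappa n)\}^{1/2}$, so it remains to show that $A(0)=\sqrt L$. Smooth approximations to the uniform kernel on $[-c,c]$ give

$$A(0)\le\inf_{c>0}\Big\{\frac{Lc}2+\frac1{2c}\Big\}=\sqrt L.$$

The reverse inequality follows from (17) with $h=h_1=(\sqrt L-L|u|)_+$. $\square$
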